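# The expected topology of a random nonlinear program

Claude

*Autonomous unpublished manuscript*

The feasible region of $m$ polynomial inequalities in $n$ variables can have on the order of $m^n$ connected components. We show that the dependence on $m$ disappears on average. Take arbitrary polynomials of degree at most $d$, orient each weak inequality by an independent fair coin, and condition on feasibility. The expected sum of the Betti numbers is then at most $d(2d-1)^{n-1}$, and its exact supremum is the worst case for systems of *equations*. The expected number of vertices is at most $(2d)^n$, which is sharp. With probability at least $1-\varepsilon$ the topological type of the region lies in a finite list independent of $m$, even for coins of bounded bias. For linear constraints of full rank and fair coins, the hypercube bounds the mean of every coefficient of the cd-index and of the toric $h$- and $g$-vectors of the region's projective closure. No nondegeneracy is assumed.

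*Key words:* Random nonlinear program, sign invariance, Betti numbers, extreme points, cd-index.

Results on the average shape of a constraint set are of two kinds. Some depend on a particular distribution of the coefficients (for polynomials see Gayet and Welschinger (2016), Basu, Lerario and Natarajan (2022)). Others use little more than the symmetry of the inequality directions (May and Smith (1982)). Berenguer and Smith (1986) showed that this symmetry alone bounds the mean number of extreme points of a nonempty linear constraint set by $2^n$, however degenerate the data. They closed with two conjectures: that the hypercube bounds the other topological properties of the region as well, and that similar results hold for nonlinear programs.

The first conjecture is known for the number of faces of each dimension (Varchenko (1989), Fukuda, Saito, Tamura and Tokuyama (1991), Fukuda, Tamura and Tokuyama (1993)). For the second, the closest results we know are those of Warren (1968) and Basu, Pollack and Roy (2005). They bound the number of components and the Betti numbers, summed over all sign patterns, by $O(m^n)$ for fixed $n$ and $d$. Such estimates do not control the average, because the number of feasible patterns can be far smaller than $m^n$.

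We prove the second conjecture for polynomial programs in Sections 2 and 3. The main idea is to compare both the total topology of the regions and their number with a third object, the collection of solvable subsystems of equations. The tools are classical: Mayer–Vietoris inequalities, as used by Basu, Pollack and Roy, and the shifting of set systems. In Section 4 we prove the first conjecture for every invariant satisfying a cutting inequality. These include the cd-index and, for rational data, the intersection homology Betti numbers of the associated toric variety.

## 1. A model for random nonlinear programs

Let $f_1,\dots,f_m$ be continuous real functions on $\mathbb R^n$. Unless stated otherwise they are polynomials of degree at most $d$, where $d\ge1$. A vector $e\in\{-1,1\}^m$ of directions determines the region

$$S=S(e)=\{x: e_if_i(x)\ge0,\ i=1,\dots,m\}.$$

The $e_i$ are independent of each other and of the $f_i$, with $p_i=P(e_i=1)\in(0,1)$. The *bias* is

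$$\lambda=\max_i\ \max\{p_i/(1-p_i),\ (1-p_i)/p_i\},$$

and the directions are *fair* if $\lambda=1$. We write $\bar E$ for expectation conditional on $S\neq\emptyset$.

The coefficients of the polynomials may have any joint distribution. Each bound on $\bar E$ will be proved for fixed $f_1,\dots,f_m$ in the form $E[\varphi]\le c\,P(S\ne\emptyset)$, where $\varphi$ vanishes when $S$ is empty. This form is preserved by integration over the coefficients, so we regard the functions as fixed.

For $I\subseteq\{1,\dots,m\}$ put

$$Z_I=\{x:f_i(x)=0\text{ for all }i\in I\},\qquad Z_\emptyset=\mathbb R^n.$$

A point of $S$ is a *vertex* if the gradients of the constraints active there span $\mathbb R^n$. For linear constraints the vertices are the extreme points. Their number is denoted by $v(e)$.

Let $\beta_j(Y)$ be the $j$th Betti number of $Y$ over a fixed field, and let $\beta(Y)=\sum_j\beta_j(Y)$. Let $B_j(n,d)$ and $B(n,d)$ be the largest values of $\beta_j$ and $\beta$ on subsets of $\mathbb R^n$ defined by any number of equations of degree at most $d$. The theorem of Milnor (1964) states that

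$$B(n,d)\le M:=d(2d-1)^{n-1}.\tag{1}$$

We use the following standard facts (see Bochnak, Coste and Roy (1998), Chapter 9). Finitely many compact semialgebraic sets can be triangulated simultaneously. A closed semialgebraic set deformation retracts onto its intersection with any sufficiently large closed ball about the origin. Consequently the Mayer–Vietoris sequence is exact for closed semialgebraic sets $X,Y$, and it gives

$$\beta_j(X)+\beta_j(Y)\le\beta_j(X\cup Y)+\beta_j(X\cap Y),\tag{2}$$

$$\beta(X\cup Y)\le\beta(X)+\beta(Y)+\beta(X\cap Y).\tag{3}$$

There is no analogue of (1) for inequalities with prescribed directions. The $m=ns$ constraints $(x_j-l)^2\ge1/9$, for $1\le j\le n$ and $1\le l\le s$, define a region with $(s+1)^n$ components.

## 2. Bounds on the expected topology for any number of constraints

**Theorem 1.** *Let the constraints be polynomials of degree at most $d$ and let the directions be fair. Then the following hold for all $m$ and $n$.*

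(a) *$\bar E\,\beta_j(S)\le B_j(n,d)$ for every $j$, and $\bar E\,\beta(S)\le B(n,d)\le d(2d-1)^{n-1}$.*

(b) *$\bar E\,v\le(2d)^n$.*

(c) *For a polynomial objective of degree at most $2d$, independent of $e$, the conditional expected number of strict local minimizers on $S$ is at most $(2d-1)^n$.*

*None of the constants $B_j(n,d)$, $B(n,d)$ and $(2d)^n$ can be lowered.*

The proof rests on two lemmas. The first collects standard properties of shifting (compare Pajor (1985), Bollobás and Radcliffe (1995), Anstee, Rónyai and Sali (2002)).

**Lemma 1.** *To each $F\subseteq\{-1,1\}^m$ one can assign a family $\operatorname{sh}F$ of subsets of $\{1,\dots,m\}$ with these properties.*

(i) *$|\operatorname{sh}F|=|F|$.*

(ii) *If $F\subseteq G$, then $\operatorname{sh}F\subseteq\operatorname{sh}G$.*

(iii) *If $I\in\operatorname{sh}F$, every choice of signs on $I$ extends to a member of $F$.*

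(iv) *If $F$ is invariant under reversing coordinate $i$, then $\operatorname{sh}F$ is invariant under adding or removing $i$.*

(v) *If $F$ contains a subcube whose set of free coordinates is $I$, then $I\in\operatorname{sh}F$.*

**Proof.** For $m=0$ let $\operatorname{sh}F$ be $\{\emptyset\}$ if $F$ is nonempty, and empty otherwise. For $m\ge1$ put $F_\pm=\{e':(e',\pm1)\in F\}$ and define

$$\operatorname{sh}F=\operatorname{sh}(F_+\cup F_-)\ \cup\ \{I\cup\{m\}:I\in\operatorname{sh}(F_+\cap F_-)\}.$$

We argue by induction on $m$. Property (i) follows from $|F|=|F_+\cup F_-|+|F_+\cap F_-|$, and (ii) from the monotonicity of unions and intersections. For (iii), a member of $F_+\cup F_-$ extends to $F$ with some last sign, and a member of $F_+\cap F_-$ extends with both. For (iv), if $i=m$ then $F_+=F_-$, and if $i<m$ the union and intersection inherit the invariance.

The same induction shows that $\emptyset\in\operatorname{sh}F$ whenever $F\ne\emptyset$. Applying this and (iv) to the subcube, and then using (ii), gives (v). □

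**Definition.** A function $\varphi$ from closed semialgebraic sets to $[0,\infty]$ is *supermodular* if $\varphi(\emptyset)=0$ and $\varphi(X)+\varphi(Y)\le\varphi(X\cup Y)+\varphi(X\cap Y)$ for all $X,Y$.

**Lemma 2.** *Let $F=\{e:S(e)\neq\emptyset\}$ and let $\varphi$ be supermodular. Then*

$$|\{I:Z_I\ne\emptyset\}|\le|F|,\tag{4}$$

$$\sum_e\varphi(S(e))\le\sum_I\varphi(Z_I).\tag{5}$$

*Hence $\bar E\,\varphi(S)\le\max_I\varphi(Z_I)$ for fair directions.*

**Proof.** Suppose $x\in Z_I$. Orient the constraints outside $I$ so that $x$ satisfies them. Then $x$ is feasible for every choice of directions on $I$, so $I\in\operatorname{sh}F$ by Lemma 1(v). Now (4) follows from Lemma 1(i).

For (5) we prove, by induction on $m$, that $\sum_e\varphi(X\cap S(e))\le\sum_I\varphi(X\cap Z_I)$ for every closed semialgebraic $X$. The case $m=0$ is trivial. Fix the first $m-1$ directions, and let $Y$ be the part of $X$ satisfying those constraints. Then

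$$\varphi(Y\cap\{f_m\ge0\})+\varphi(Y\cap\{f_m\le0\})\le\varphi(Y)+\varphi(Y\cap\{f_m=0\}).$$

Sum over the first $m-1$ directions, and apply the induction hypothesis to $X$ and to $X\cap\{f_m=0\}$.

Finally, $\bar E\,\varphi(S)$ is the left side of (5) divided by $|F|$. By (4), the right side has at most $|F|$ nonzero terms. □

**Proof of Theorem 1.** (a) By (2), the functions $\beta_j$ and $\beta$ are supermodular. Apply Lemma 2 and (1).

(b) Let $V_I$ be the set of points of $Z_I$ at which the gradients of the $f_i$, $i\in I$, span $\mathbb R^n$. Any finitely many points of $V_I$ are nonsingular common zeros of $n$ generic linear combinations of these $f_i$. Thus $|V_I|\le d^n$ by Bézout's theorem.

Consider a point $x$ at which exactly $l$ constraints are active, with gradients spanning $\mathbb R^n$. It is a vertex of $S(e)$ for exactly $2^l$ vectors $e$. It belongs to $V_I$ for at least $2^{l-n}$ sets $I$, namely the sets of active constraints containing a fixed basis of gradients. Therefore, by (4),

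$$\sum_e v(e)\le2^n\sum_I|V_I|\le(2d)^n|F|.$$

(c) Let $\varphi(Y)$ count the strict local minimizers of the objective $f_0$ on $Y$. We check supermodularity point by point. A point in just one of the closed sets $X,Y$ contributes equally to both sides. A point of $X\cap Y$ that is a strict local minimizer on either set is one on $X\cap Y$. If it is one on both sets, it is also one on $X\cup Y$. By Lemma 2 it remains to show that $\varphi(Z_I)\le(2d-1)^n$.

Given $r$ strict local minimizers on $Z_I$, surround them by disjoint small closed balls. By compactness, for large $K$ the polynomial $f_0+K\sum_{i\in I}f_i^2$ is larger on the boundary of each ball than at its center. This remains true after adding a small linear function, which by Sard's theorem may be chosen to make all real critical points nondegenerate. Each ball then contains a nonsingular solution of $n$ equations of degree at most $2d-1$. Hence $r\le(2d-1)^n$.

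It remains to prove sharpness. Let $Z\neq\emptyset$ be defined by $r$ equations of degree at most $d$, and use each of the $r$ polynomials $s$ times as a constraint. Then $S$ always contains $Z$, and $S=Z$ with probability at least $1-r2^{1-s}$. Letting $s\to\infty$ shows that $B_j(n,d)$ and $B(n,d)$ cannot be lowered.

For (b), let $C_d$ be the Chebyshev polynomial of degree $d$, and take distinct $c_1,\dots,c_s\in(-1,1)$. Use the $ns$ constraints $C_d(x_j)-c_l$. There are $(s+1)^n$ feasible vectors $e$. For $(s-1)^n$ of them, each $C_d(x_j)$ is confined between two consecutive values $c_l$, and the region consists of $d^n$ disjoint boxes with $(2d)^n$ vertices in all. Again let $s\to\infty$. □

Two special cases do not even depend on $n$. Taking $d=1$ in (c), a nonconvex quadratic program with fair directions has on average at most one strict local minimizer. If every constraint surface is a sphere or a hyperplane, each nonempty $Z_I$ is a sphere or a flat, and Lemma 2 gives $\bar E\,\beta(S)\le2$.

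## 3. A bound on the number of constraints that shape the region

Betti numbers do not determine a topological type. The next theorem controls the type itself, and it allows biased directions. For $T\subseteq\{1,\dots,m\}$, let $S_T$ be the region defined by the constraints in $T$ alone.

**Theorem 2.** *Let $f_1,\dots,f_m$ belong to a space of continuous functions of dimension $k+1$ containing the constants, and let the directions have bias at most $\lambda$.*

(a) *There is a set $T=T(e)$ such that $S$ is a union of connected components of $S_T$ and*
$$\bar E\,|T|\le2\lambda k.$$

*For polynomials of degree at most $d$, with $k=\binom{n+d}{d}-1$, the following also hold.*

(b) *For each $\varepsilon>0$ there is a finite list of subsets of $\mathbb R^n$, depending only on $n,d,\lambda,\varepsilon$, with this property. Given $S\ne\emptyset$, with probability at least $1-\varepsilon$ some homeomorphism of $\mathbb R^n$ carries $S$ onto a member of the list.*

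(c) *If $d\ge2$, then $\bar E\,\beta(S)\le4M(6\lambda kn)^n$.*

For linear constraints and fair directions the bound in (a) is $2n$, the number of facets of the hypercube.

**Definitions.** Let $W_i$ be the set of points that satisfy constraints $1,\dots,i-1$ and violate constraint $i$. Let $T(e)$ consist of the $i$ for which the closure of $W_i$ meets $S$. Let $N_r(e)$ be the number of $r$-element sets $J\subseteq T(e)$ with $S\cap Z_J\ne\emptyset$.

Every point of $S$ has a neighborhood missing all $W_i$ with $i\notin T$. A point of $S_T$ in this neighborhood has no first violated constraint, so it lies in $S$. Thus

$$S\text{ is open and closed in }S_T.\tag{6}$$

By continuity, $f_i$ vanishes at any point of $S$ in the closure of $W_i$. Hence $N_1=|T|$. Also, $N_0$ is the indicator of $S\neq\emptyset$.

The next lemma is related to the bound of Haussler, Littlestone and Warmuth (1994) on the average degree of a set system in terms of its Vapnik–Chervonenkis dimension. With degenerate data that dimension can equal $m$, so we use linear rank in its place.

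**Lemma 3.** *Under the hypotheses of Theorem 2, $\bar E\,N_r\le(2\lambda)^r\binom{rk}{r}$ for every $r\ge1$.*

**Proof.** Generate each $e_i$ independently in two stages. With probability $2\min\{p_i,1-p_i\}$ declare $i$ *free* and toss a fair coin. Otherwise give $e_i$ its more likely value. Conditional on $e$, the indices are free independently, each with probability at least $1/\lambda$. If $N_r'$ counts only the sets $J$ consisting of free indices, it follows that $E N_r\le\lambda^rE N_r'$.

Fix the set $U$ of free indices. Regard $e$ as a uniform element of $\{-1,1\}^U$, and let $F$ be the set of feasible elements. It suffices to prove

$$\sum_eN_r'(e)\le2^r\binom{rk}{r}|F|.\tag{7}$$

For an $r$-element set $J\subseteq U$ and $s\in\{-1,1\}^J$, let $G_{J,s}$ consist of the $e$ that agree with $s$ on $J$ and satisfy $J\subseteq T(e)$ and $S(e)\cap Z_J\neq\emptyset$. The left side of (7) is $\sum_{J,s}|G_{J,s}|$.

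Let $\tilde G_{J,s}$ be obtained from $G_{J,s}$ by allowing arbitrary signs on $J$. A feasible point of $Z_J$ stays feasible when these signs change, so $\tilde G_{J,s}\subseteq F$. By Lemma 1(i) and (iv),

$$|G_{J,s}|=2^{-r}|\tilde G_{J,s}|=|\{I\in\operatorname{sh}\tilde G_{J,s}:J\subseteq I\}|.\tag{8}$$

All these sets $I$ lie in $\operatorname{sh}F$, which has $|F|$ members. So (7) will follow if each $I\in\operatorname{sh}F$ occurs in (8) for at most $\binom{rk}{r}$ sets $J$. We need two observations.

First, the functions $f_i$, $i\in I$, have rank at most $k$. Otherwise $-1=\sum_{i\in I}c_if_i$ for some $c_i$. Lemma 1(iii) gives $e\in F$ with $e_ic_i\ge0$ on $I$, and the sum is nonnegative on the nonempty set $S(e)$. This is impossible.

Second, if $I$ occurs in (8) and $j\in J$, then

$$f_j\notin\operatorname{span}\{f_i:i\in I\setminus J,\ i<j\}.\tag{9}$$

Otherwise write $s_jf_j=\sum c_if_i$ over these indices. Lemma 1(iii) gives a member of $\tilde G_{J,s}$ with $e_ic_i\ge0$ at each of them. Resetting its signs on $J$ to $s$ gives a member $e$ of $G_{J,s}$. For this $e$, constraint $j$ is implied by earlier constraints. So $W_j=\emptyset$, contrary to $j\in T(e)$.

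Now let $I_1$ consist of those $i\in I$ for which $f_i$ is not spanned by the functions with earlier indices in $I$. Define $I_2$ in the same way from $I\setminus I_1$, and continue up to $I_r$. These sets are disjoint and have at most $k$ elements each.

Suppose some $j\in J$ lay in none of them. Then, for each $l\le r$, the members of $I_l$ preceding $j$ would span $f_j$. Since $J\setminus\{j\}$ has only $r-1$ elements, some $I_l$ would be disjoint from $J$, contradicting (9). Thus $J\subseteq I_1\cup\dots\cup I_r$, which leaves at most $\binom{rk}{r}$ choices for $J$. □

**Lemma 4.** *For polynomials of degree at most $d$, where $d\ge2$, and every $e$,*
$$\beta(S(e))\le2Mn^n\sum_{r=0}^nN_r(e).$$

**Proof.** Assume $S\ne\emptyset$. Choose a closed ball $D$ such that $C=S\cap D$ is a deformation retract of $S$. The set $C$ is a compact polyhedron up to homeomorphism, and hence a neighborhood retract. By (6), there is an open neighborhood $O$ of $C$ in $D$ that retracts onto $C$ and satisfies $\overline O\cap S_T=C$.

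For positive numbers $\delta_i$, $i\in T$, and for $J\subseteq T$, put

$$Y=\{x\in O:e_if_i(x)\ge-\delta_i\text{ for }i\in T\},$$
$$X_J=\{x\in D:e_jf_j(x)=-\delta_j\text{ for }j\in J\},\qquad Y_J=Y\cap X_J.$$

By compactness, two things hold when the $\delta_i$ are small. The relaxed constraints have no solution on the boundary of $O$ in $D$. Also, $Y_J\ne\emptyset$ implies $C\cap Z_J\ne\emptyset$. The first fact makes $Y$ a union of components of a compact semialgebraic set.

The image of a polynomial map $\mathbb R^n\to\mathbb R^{n+1}$ has measure zero, so we may also arrange that $X_J=\emptyset$ whenever $|J|>n$. Since $Y$ retracts onto $C$, we have $\beta(S)\le\beta(Y)$.

Each $X_J$ is the intersection of $D$ with an algebraic set $V$. Applying (2) to the parts of $V$ inside and outside the ball, and then (1), gives

$$\beta(X_J)\le\beta(V)+\beta(V\cap\partial D)\le2M.$$

Let $R_J=\bigcup_{i\in T\setminus J}Y_{J\cup\{i\}}$. The set $Y_J\setminus R_J$ is open in $X_J$. Its complement in $X_J$ and the set $Y_J$ are therefore closed sets with union $X_J$ and intersection $R_J$. By (2), followed by repeated use of (3),

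$$\beta(Y_J)\le\beta(X_J)+\beta(R_J)\le2M+\sum_{J\subsetneq J'\subseteq T}\beta(Y_{J'}).$$

Start from $J=\emptyset$ and iterate this inequality on the nonempty sets $Y_J$. We find that $\beta(Y)$ is at most $2M$ times the number of chains $\emptyset=J_0\subsetneq\dots\subsetneq J_l$ with $Y_{J_l}\neq\emptyset$. There are at most $\sum_{r\le n}N_r$ choices for $J_l$, and at most $n^n$ chains end at each. □

**Proof of Theorem 2.** Part (a) follows from (6) and the case $r=1$ of Lemma 3.

By Markov's inequality, $|T|\le2\lambda k/\varepsilon$ with conditional probability at least $1-\varepsilon$. By the triviality theorem of Hardt (1980), the sets defined by a bounded number of weak inequalities of bounded degree fall into finitely many classes under homeomorphisms of $\mathbb R^n$. Each such set has finitely many components. Listing all unions of components of one representative from each class proves (b).

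Part (c) follows from Lemmas 3 and 4, since $\binom{rk}{r}\le(3k)^r$ and $\sum_{r\le n}(6\lambda k)^r\le2(6\lambda k)^n$. □

## 4. The hypercube bound for linear constraints

Now let $f_i(x)=a_ix-b_i$, where the rows $a_i$ have rank $n$. If $S\ne\emptyset$, the cone

$$\{(x,x_0):x_0\ge0,\ e_i(a_ix-b_ix_0)\ge0\text{ for all }i\}$$

is pointed. Its cross-section is a polytope $\hat S$, the *projective closure* of $S$. It has the dimension of $S$, and it has the combinatorial type of $S$ when $S$ is bounded. We write $\square^j$ for the $j$-dimensional cube.

**Definitions.** Let $P$ be a $j$-dimensional polytope, and let $\mathbf b,\mathbf z$ be noncommuting variables. To a chain of nonempty proper faces, possibly the empty chain, attach the word $w_0\cdots w_{j-1}$. Here $w_i=\mathbf b$ if the chain has a face of dimension $i$, and $w_i=\mathbf z$ otherwise. Let $\Psi(P)$ be the sum of these words. Its coefficients are the *flag numbers* of $P$.

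The sum $\Psi(P)$ can be written uniquely as a polynomial in

$$\mathbf c=\mathbf z+2\mathbf b,\qquad \mathbf d=\mathbf{cb}+\mathbf{bz},$$

called the *cd-index* (Bayer and Klapper (1991)). The coefficients of the cd-index of a polytope are nonnegative (Stanley (1994)). Passing to the polar polytope $P^*$ reverses all words.

The *toric polynomials* of Stanley (1987) are defined recursively. Put $g(\emptyset)=1$ and

$$h(P)=\sum_{G\ne P}g(G)\,(t-1)^{j-1-\dim G},$$

where the sum over faces includes the empty face. Let $g(P)$ be the part of $(1-t)h(P)$ of degree at most $j/2$. Both polynomials have nonnegative coefficients for every polytope (Karu (2004)).

For rational $P$, the coefficients $h_i(P^*)$ are the even intersection homology Betti numbers of the toric variety of the normal fan of $P$. For simple $P$, they count the vertices with exactly $i$ improving edges under a generic linear objective.

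**Theorem 3.** *Let the constraints be linear of rank $n$, let the directions be fair, and suppose $P(\dim S=j)>0$. Conditional on $\dim S=j$, each of the following has expectation at most its value for $\square^j$:*

(a) *every coefficient of the cd-index of $\hat S$, and hence every flag number;*

(b) *every coefficient of $h(\hat S)$, $g(\hat S)$, $h(\hat S^*)$ and $g(\hat S^*)$.*

*In particular, the conditional mean of $h_i(\hat S^*)$ is at most $\binom ji$. For $j=n$ all these bounds are approached in the limit.*

We first isolate the property that makes the cube extremal. Suppose a hyperplane passes through the interior of a $j$-polytope $P$, cutting it into $P_+$ and $P_-$ with common facet $Q$. A real function $\varphi$ on combinatorial types of $j$-polytopes satisfies the *cutting inequality* if, for every such cut,

$$\varphi(P_+)+\varphi(P_-)\le\varphi(P)+\varphi(Q\times\square^1).\tag{10}$$

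**Lemma 5.** *Let $\varphi$ satisfy (10), and let $0\le l\le j$. Consider finitely many hyperplanes in $\mathbb R^{l+1}$ whose intersection is $\{0\}$. As $P$ ranges over the cross-sections of their chambers, the average of $\varphi(P\times\square^{j-l})$ is at most $\varphi(\square^j)$.*

**Proof.** We use induction on $l$ and on the number of distinct hyperplanes. The case $l=0$ is immediate.

If there are exactly $l+1$ hyperplanes, every cross-section is a simplex $\Delta^l$. The hyperplane through the midpoint of an edge and the vertices off that edge cuts $\Delta^l$ into two simplices, with section $\Delta^{l-1}$. Taking products with $\square^{j-l}$ and applying (10) gives

$$\varphi(\Delta^l\times\square^{j-l})\le\varphi(\Delta^{l-1}\times\square^{j-l+1}).$$

Iteration bounds the left side by $\varphi(\square^j)$.

If there are more hyperplanes, delete one, say $H$, so that the rest still intersect in $\{0\}$. Restoring $H$ cuts one chamber for each chamber of the arrangement induced on $H$. For each such cut, with section $Q$, the number of chambers grows by one. By (10), the sum in question grows by at most $\varphi(Q\times\square^{j-l+1})$. Apply the induction hypothesis to the smaller arrangement and to the arrangement on $H$. □

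The next identity is a form of the cutting formula of Ehrenborg, Johnston, Rajagopalan and Readdy (2000). We include a proof. For a face $G$ of $Q$, let $Q/G$ be a polytope whose face lattice is the interval from $G$ to $Q$.

**Lemma 6.** *For every cut as above,*

$$\Psi(P)+\Psi(Q\times\square^1)-\Psi(P_+)-\Psi(P_-)=\sum_G\Psi(G)\,\mathbf d\,\Psi(Q/G),$$

*where $G$ runs over the nonempty faces of $P$ contained in the cutting hyperplane.*

**Proof.** Define $\Psi$ for a subdivision of the boundary of a polytope by the same sum over chains of cells. Split the proper faces of $P$ that are crossed by the hyperplane one at a time, in order of increasing dimension.

When a face $K$ is reached, its boundary has already been subdivided. Call this subdivision $K'$. The face is replaced by two halves $K_\pm$ and their common facet $G$, and we have

$$\Psi(K_+)+\Psi(K_-)=\Psi(K')+\Psi(G)\,\mathbf c.\tag{11}$$

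Indeed, the left side counts all chains of $K'$, and counts a second time those lying in the boundary of $G$, which adds $\Psi(G)\mathbf z$. Its remaining chains end in $G$ and add $2\Psi(G)\mathbf b$.

Splitting $K$ removes the chains through $K$. It creates the chains through $K_+$ or $K_-$, and those through $G$ but through neither half. The faces above $K$ have not yet been split. By (11), the net change in $\Psi$ is

$$\big(\Psi(G)\,\mathbf{cb}+\Psi(G)\,\mathbf{bz}\big)\Psi(P/K)=\Psi(G)\,\mathbf d\,\Psi(Q/G).$$

Here we used that intersection with the hyperplane identifies the faces of $P$ containing $K$ with the faces of $Q$ containing $G$.

After all proper faces have been treated, apply (11) to $P$ itself. This gives

$$\Psi(P_+)+\Psi(P_-)=\Psi(P)+\Psi(Q)\,\mathbf c+\sum_G\Psi(G)\,\mathbf d\,\Psi(Q/G),\tag{12}$$

with the sum over the nonempty proper faces of $Q$ that are not faces of $P$.

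Apply (12) to the prism $Q\times\square^1$, cut halfway between its two ends. It shows that $\Psi(Q\times\square^1)$ equals $\Psi(Q)\mathbf c$ plus the same sum over all nonempty proper faces of $Q$. Subtraction proves the lemma. □

The toric polynomials are linear functions of the cd-index, but with coefficients of both signs. To pass to them we use the following calculation, which follows the method of Bayer and Ehrenborg (2000).

**Lemma 7.** *There are linear maps $h,g$ on polynomials in $\mathbf b,\mathbf z$ with $h(\Psi(P))=h(P)$ and $g(\Psi(P))=g(P)$. For any nonempty polytopes $G,K$, both maps send $\Psi(G)\,\mathbf d\,\Psi(K)$ to a polynomial with nonnegative coefficients.*

**Proof.** Put $h(1)=1$. For a word $w$ of length $l$, let $g(w)$ be the part of $(1-t)h(w)$ of degree at most $l/2$, and define

$$h(w\mathbf z)=(t-1)h(w),\qquad h(w\mathbf b)=g(w).\tag{13}$$

Grouping chains by their largest face gives

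$$\Psi(P)=\mathbf z^j+\sum_{\emptyset\neq G\neq P}\Psi(G)\,\mathbf b\,\mathbf z^{j-1-\dim G}.$$

The first assertion follows by induction on dimension.

Suppose $w$ is homogeneous of degree $l$ and $h(w)$ is symmetric, meaning that $t^lh(w)(1/t)=h(w)$. Put $\tilde g=t^{l+1}g(w)(1/t)$. Then $(1-t)h(w)=g(w)-\tilde g$, and (13) yields

$$h(w\mathbf c)=g(w)+\tilde g,\qquad h(w\mathbf d)=g(w\mathbf c)-(1-t)g(w).$$

Every term of $\tilde g$ has degree greater than $(l+1)/2$. So $g(w\mathbf c)$ is the part of $(1-t)g(w)$ of degree at most $(l+1)/2$. It follows that

$$h(w\mathbf d)=\begin{cases}g_{l/2}(w)\,t^{l/2+1}&\text{if }l\text{ is even},\\0&\text{if }l\text{ is odd}.\end{cases}\tag{14}$$

Both $h(w\mathbf c)$ and $h(w\mathbf d)$ are again symmetric. By induction, (14) holds for every homogeneous polynomial $w$ in $\mathbf c,\mathbf d$.

The rules (13), and the truncation defining $g$, are compatible with multiplying by $t^s$ while raising the word length by $2s$. Induction on the length of a word $u$ therefore gives

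$$h(w\mathbf du)=h(w\mathbf d)\,h(u),\qquad g(w\mathbf du)=h(w\mathbf d)\,g(u).$$

Take $w=\Psi(G)$ and, by linearity, $u=\Psi(K)$. All factors have nonnegative coefficients by (14) and Karu's theorem. □

**Proof of Theorem 3.** By Lemma 6 and the nonnegativity of the cd-index, each cd-coefficient satisfies (10). The flag numbers are nonnegative combinations of these coefficients. By Lemmas 6 and 7, the coefficients of $h(P)$ and $g(P)$ satisfy (10). Reversing all words in Lemma 6 turns its terms into $\Psi((Q/G)^*)\,\mathbf d\,\Psi(G^*)$, so the same holds for $h(P^*)$ and $g(P^*)$.

Fix the data, and condition on the affine hull of $S$ being a given $j$-dimensional flat $L$. Let $I$ index the $f_i$ that vanish identically on $L$. By considering a relative interior point of $S$, one sees that the affine hull is $L$ exactly when two conditions hold:

1. The constraints in $I$ by themselves define $L$.
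2. The other constraints can be satisfied strictly at a point of $L$.

These conditions involve disjoint sets of coins. Hence $S$ is uniformly distributed over the closed regions of the arrangement induced on $L$.

Homogenize this arrangement and add the hyperplane $x_0=0$. By the rank assumption the resulting hyperplanes in $\mathbb R^{j+1}$ intersect in $\{0\}$. Their chambers are the cones over the possible polytopes $\hat S$, together with the negatives of these cones. Lemma 5 with $l=j$ gives the bounds conditional on $L$. Now average over $L$ and over the data.

For sharpness, take $s$ parallel hyperplanes in each coordinate direction. Of the $(s+1)^n$ regions, $(s-1)^n$ are boxes, and the others have finitely many combinatorial types as $s$ varies. Let $s\to\infty$. □

## 5. Concluding remarks

The proof of Theorem 3 applies to every invariant satisfying (10). Some restriction on the invariant is needed. For example, the cube has no nonsimple vertices, while the expected number of them is positive for any arrangement with a square pyramid among its regions.

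Theorem 1(a) does not extend to higher moments. For $n=1$ and $f_i=(x-i)^2-1/9$ there are $m+1$ feasible vectors $e$, and one of the regions has $m+1$ components. Thus $\bar E\,\beta(S)^q\to\infty$ for every $q>1$. It also matters that the inequalities are weak. For $f_i=(x-i)^2$, only one system of strict inequalities is feasible, and its solution set has $m+1$ components.

For fair directions and polynomial constraints, Theorem 2(a) is sharp up to a factor $2(1+d/n)$. To see this, put $r=\binom{n+d-1}{d}$. Choose points $u_1,\dots,u_r$ and a basis $q_1,\dots,q_r$ of the forms of degree $d$ such that $q_i(u_l)=0$ for $i\ne l$. Repeat each $q_i$ many times as a constraint. With probability tending to one, $S=\{0\}$. A subsystem omitting every copy of $q_l$ admits the whole line through $u_l$. So at least $r=(k+1)n/(n+d)$ constraints are needed to have $S$ as a union of components.

The relaxed region $S_T$ in Theorem 2 may have components that do not belong to $S$. We do not know whether, for most feasible directions, a bounded number of further constraints removes them. A positive answer would make a typical random polynomial program equivalent to one whose size does not depend on $m$.
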